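# The Maximal Accelerable Extensions of Difference Bounds for Array-Scanning Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceleration replaces a loop by a first-order formula for its transitive closure. In Presburger arithmetic with arrays, this is known to be possible for some classes of loops. We determine how large such a class can be, in the following setting. A loop visits one fresh cell of each array per iteration, and it carries integer variables from one iteration to the next. The carried variables obey a conjunction of difference bounds and of relations from a set Γ of Presburger relations. We prove that all these loops have first-order definable accelerations if and only if Γ lies in one of an explicit list of maximal classes: four single classes and one family indexed by the positive rationals. Exactly one of them contains the octagons. The condition is decidable for finite Γ, and when it holds, accelerations of the form ∃\*∀\* can be computed. Safety is then decidable for flat programs whose loops move a single index by ±1 and use only these constraints. We also characterize the sets of Presburger functions that, added to maximum and addition of constants, keep all deterministic scanning loops accelerable.

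## 1 Introduction

The transitive closure of a definable relation is rarely definable. Model checkers based on *acceleration* rely on the exceptions, which let them take any number of iterations of a loop in one symbolic step. The classical exceptions in Presburger arithmetic are difference bounds relations [8], octagons [5] and affine maps with a finite monoid [10].

Alberti, Ghilardi and Sharygina [1] asked which classes of relations can be accelerated once free function symbols are added to model arrays. They gave a positive answer for *local ground assignments*, and they left the enlargement of this class as a challenge. In a local assignment, one iteration passes nothing to the next except counters that have a closed form. Many loops, such as those of Figure 1, also carry a value that depends on the cells read so far.

```
(a) while (*) {                        (b) while (i < N) {
      s = *;                                 x = max(x-1, a[i]);
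      assume(s % 2 == 0 && x <= s);          b[i] = x;
      assume(a[i] <= s && s <= b[i]);        i++;
      x = *;  assume(x >= s+3);            }
      i++;
    }
```

*Figure 1: Motivating examples. Loop (a) gives jobs even starting times, between release dates and deadlines. Loop (b) records a decaying maximum.*

In this paper we ask which kinds of constraints may govern the carried values, and we give a complete answer for all constraint languages that include difference bounds. There are three contributions.

First, we list the maximal languages for which every scanning loop has a definable acceleration (Theorem 3.1). Inside the list, the $\Sigma^0_2$ quantifier prefix of [1] always suffices. Outside it, some read-only loop has no first-order acceleration with any prefix. The positive half extends the definability theorems of [1], [8] and [5] simultaneously. It covers, for instance, octagons together with unary congruences, rounding and clauses such as $x\ge 0\vee y\le 3$. It also covers difference bounds together with arbitrary upward closed Presburger constraints. To our knowledge, these cases are new even without arrays.

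Second, for loops that move a single index by ±1 and stay inside one of these languages, we show that preimages can be computed and that flat programs have a decidable safety problem.

Third, we prove a corresponding classification for deterministic updates built from a set of operations that includes the maximum and addition of constants (Theorem 7.1).

These theorems classify languages. An individual loop written in a language outside the list may still have a definable acceleration.

*Related Work.* The closest work is [1], from which we take the setting and the notions of iterator and selector. Its sequel [2] derives a decidable class of flat programs. Frohn and Giesl [12] accelerate deterministic loops that may read cells written by the previous iteration, using recurrence solving and possibly non-linear closed forms. Their right-hand sides may not combine a carried value with a freshly scanned cell, as Figure 1(b) does. Both [1] and [12] give sufficient conditions. Difference constraints between array cells are handled through counter automata in [14, 6].

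For integer programs, the acceleration of octagons is well understood [5, 7, 16], and the calculus of [11] exploits monotonicity of guards for deterministic updates. Finite monoid affine maps [10] are defined by a global condition on the update. They do not form a constraint language, and our classification does not subsume them.

Several ingredients come from constraint satisfaction. Classifying a language by what it defines with conjunction and existential quantification goes back to Schaefer [20]; see [4] for languages over the ordered integers. Clauses of inequalities over ordered domains are studied in [13], and the link between the median operation and binary constraints in [15]. Those works are not concerned with iteration. Finally, replacing a walk by one with a single iterated cycle, as we do in Appendix A, is in the tradition of flattening [8, 17].

Section 2 fixes notation. Section 3 introduces the loops and states the classification, and Section 4 applies it to reachability analysis. Section 5 presents the main tool, and Section 6 proves the classification. Section 7 treats deterministic updates, and Section 8 concludes.

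## 2 Preliminaries

We work in the standard structure $(\mathbb Z,+,<)$, expanded with free unary function symbols called *arrays*. A relation or function is *Presburger* if it is first-order definable without arrays. Symbols for such relations and functions may occur in quantifier-free formulae. A formula is $\Sigma^0_1$ or $\Sigma^0_2$ if it has the prefix $\exists^*$ or $\exists^*\forall^*$, respectively. Bold letters denote tuples. The array $wr(a,i,w)$ is $a$ with cell $i$ overwritten by $w$, and this notation extends componentwise to tuples. The *acceleration* of a transition $\tau$ is $\tau^+=\bigvee_{n\ge1}\tau^n$.

A *staircase* is a Presburger relation of the form $y\ge f(x)$, where $f:\mathbb Z\to\mathbb Z\cup\{\pm\infty\}$ is nondecreasing. We call $f$ a *staircase function*. Equivalently, a staircase is a binary Presburger relation that is downward closed in $x$ and upward closed in $y$.

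A Presburger function of one variable is eventually affine on each residue class of some modulus, and monotonicity forces all classes to have the same slope. So at each of the two ends $+\infty$ and $-\infty$, one of the following holds:

- $f$ is eventually constant, possibly infinite;
- $f$ is eventually finite and satisfies $f(v+M)=f(v)+\lambda M$, for a period $M\ge1$ and a rational $\lambda>0$.

In the second case, $\lambda$ is the *slope* of $f$ at that end. In the first case, $f$ has no slope there. A staircase, or its function, is *unit* if it has no slope other than 1.

The *dual* of $f$ is the staircase function $f^*(v)=-\sup\{x: f(x)\le -v\}$. It satisfies

$$y\ge f(x)\iff -x\ge f^*(-y),\qquad\qquad v'\le f(v)\iff 1-v\le f^*(1-v').\tag{1}$$

The function $f$ has slope $\lambda$ at one end iff $f^*$ has slope $1/\lambda$ at the opposite end.

An *up-set* is a Presburger relation that is upward closed in every argument. A *down-set* is downward closed in every argument. Binary ones have *ratios*, defined as follows.

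- A binary down-set can be written as $-y\ge g(x)$ with $g$ a staircase function. Its ratios are the slopes of $g$ and $g^*$ at $+\infty$.
- A binary up-set can be written as $y\ge g(-x)$. Its ratios are the slopes of $g$ and $g^*$ at $-\infty$.

Geometrically, $\lambda$ is a ratio if the boundary of the set goes to infinity in the direction $(1,-\lambda)$ or $(-\lambda,1)$. Thus $x+y\ge c$ has the single ratio 1, the set $x+2y\ge0$ has the ratios $1/2$ and $2$, and $x\le0\vee y\le0$ has none.

We use one classical inexpressibility result. It is proved in [18] for $(\mathbb N,+)$, in which $(\mathbb Z,+,<)$ is interpretable.

**Proposition 2.1** (Lynch [18]). *There is no first-order sentence over $(\mathbb Z,+,<,X)$ that, for all finite $X\subseteq\mathbb N$, holds exactly when $|X|$ is even.*

## 3 Loops representation

Following [1], an *iterator* is a Presburger map $\mathbf u:\mathbb Z^m\to\mathbb Z^m$ whose $t$-th iterate $\mathbf u^t(\mathbf c)$ is a Presburger function of $\mathbf c$ and $t\ge0$. A *selector* for $\mathbf u$ is a Presburger function $\kappa$ that comes with a Presburger function $\iota$ such that

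$$\iota(\mathbf c,\kappa(\mathbf u^t(\mathbf c)))=t\qquad\text{for all }\mathbf c\text{ and all }t\ge0.\tag{2}$$

So a selector never returns the same address twice in one execution. Formulae for the iterates and for $\iota$ are part of the input.

Let Γ be a set of Presburger relations of positive arity. We write $\langle\Gamma\rangle$ for the set of relations definable by conjunction and existential quantification from Γ and the *difference bounds* $x-y\le c$, $x\le c$ and $x\ge c$, where $c\in\mathbb Z$.

**Definition 3.1.** Consider arrays $\mathbf a$, counters $\mathbf c$ and *carried variables* $\mathbf x$. A *Γ-loop* is a transition

$$\exists\mathbf w\ \big(\ \mathbf c'=\mathbf u(\mathbf c)\ \wedge\ \mathbf a'=wr(\mathbf a,\kappa(\mathbf c),\mathbf w)\ \wedge\ \phi(\mathbf d)\ \wedge\ R(\mathbf x,\mathbf x',\mathbf e(\mathbf d))\ \big),\tag{3}$$

where:

1. $\mathbf u$ is an iterator, and $\kappa$ gives one selector $\kappa_h$ for each array $a_h$;
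2. $\mathbf d$ abbreviates the *local data* $(\mathbf c,\mathbf a(\kappa(\mathbf c)),\mathbf w)$;
3. $\phi$ is any Presburger relation, and $\mathbf e$ is any tuple of Presburger functions;
4. $R\in\langle\Gamma\rangle$.

The loop is *plain* if $\mathbf c$ is a single counter $i$ updated to $i+1$ or to $i-1$, every selector is $i$, $\phi$ is true and $\mathbf e(\mathbf d)=\mathbf d$. It is *read-only* if it leaves the arrays unchanged.

Apart from our use of $\mathbb Z$ instead of $\mathbb N$, the local ground assignments of [1] are the case in which $\mathbf x$ is empty and $\phi$ determines $\mathbf w$. They may also read cells that their guard keeps constant; such values can be copied into idle counters.

**Example 3.1.** Figure 1(a) is a plain read-only loop over $\Gamma=\{2\mathbb Z\}$. Its body is

$$\exists s\ (s\in2\mathbb Z\ \wedge\ x\le s\ \wedge\ a(i)\le s\le b(i)\ \wedge\ x'\ge s+3).$$

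Let $\lceil y\rceil_2$ be the least even integer $\ge y$. Starting every job as early as possible shows that the acceleration is

$$i<i'\ \wedge\ \forall j,k\ \big(i\le j\le k<i'\ \to\ \lceil\max(x,a(j))\rceil_2+4(k-j)\le\min(b(k),x'-3)\big),$$

where identical updates are omitted. ∎

**Definition 3.2.** Each class below consists of the finite conjunctions of its *generators*, with repeated variables allowed. The generators are all unit staircases, together with the following sets.

| Class | Up-sets | Down-sets |
|---|---|---|
| $\mathcal U$ | all, of any arity | none |
| $\mathcal D$ | none | all, of any arity |
| $\mathcal O_+$ | all binary ones | binary, with no ratio |
| $\mathcal O_-$ | binary, with no ratio | all binary ones |
| $\mathcal O_\lambda$, for $\lambda\in\mathbb Q_{>0}$ | binary, with no ratio other than $\lambda$ | binary, with no ratio other than $\lambda$ |

The set Γ is *tame* if it is contained in one of these classes.

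Every class contains the difference bounds. It also contains every unary Presburger relation $X$, since $x\in X$ iff $x\ge\inf\{y\in X:y\ge x\}$. The octagonal constraints $\pm x\pm y\le c$ all lie in $\mathcal O_1$.

**Theorem 3.1.** *For a set Γ of Presburger relations, the following are equivalent.*

*(a) Γ is tame.*

*(b) The acceleration of every Γ-loop is defined by a $\Sigma^0_2$-formula, computable from the loop.*

*(c) The acceleration of every plain read-only Γ-loop is first-order definable.*

*For finite Γ these conditions are decidable. No class of Definition 3.2 contains another, and only $\mathcal O_1$ contains all octagonal constraints.*

The formula in (b) comes from a local criterion for executability, which we also need in the next section. Let Γ be tame and $R\in\langle\Gamma\rangle$. Write $R$ as a projection of a conjunction $\rho(\mathbf z)$ of generators of one class, where $\mathbf z$ includes $\mathbf x$ and $\mathbf x'$.

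The *$n$-th unrolling* has copies $\mathbf z^0,\dots,\mathbf z^{n-1}$ of the variables. Its constraints are $\rho(\mathbf z^t)$ for $t<n$, and $(\mathbf x')^t=\mathbf x^{t+1}$ for $t<n-1$. A *pin* is an equation $z^t=d$ with $d\in\mathbb Z$. For $B\ge0$ and a set Π of pins, $\mathrm{Sol}(n,B,\Pi)$ means that the $n$-th unrolling has a solution that satisfies Π and has all its values in $[-B,B]$.

**Proposition 3.1.** *In this situation:*

*(i) one can compute $k$ such that $\mathrm{Sol}(n,B,\Pi)$ holds iff $\mathrm{Sol}(n,B,\Pi')$ holds for all $\Pi'\subseteq\Pi$ with $|\Pi'|\le k$;*

*(ii) for any fixed number of pins, Sol is effectively Presburger in $n$, $B$ and the times and values of the pins.*

Both statements are proved in Section 6.

## 4 Reachability analysis and acceleration

The backward search of [1] labels its nodes by $\Sigma^0_1$-sentences. It takes their preimages under accelerated transitions, obtains $\Sigma^0_2$-sentences, and approximates these by instantiation. A Γ-loop may write its arrays nondeterministically, so a preimage involves a quantifier over the arrays $\mathbf a'$. For plain loops this quantifier can be removed.

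**Proposition 4.1.** *Let Γ be tame, let $\tau$ be a plain Γ-loop, and let $K$ be a $\Sigma^0_1$-sentence. The preimage of $K$ under $\tau^+$ is defined by a computable $\Sigma^0_2$-sentence.*

*Proof.* Write the primed copy of $K$ as an existentially quantified conjunction of a Presburger formula and equations $a'_h(p)=y$, where $p$ and $y$ are variables. Quantify $n$, $B$ and the primed scalars existentially, with $i'=i\pm n$. Distinguish cases according to which addresses $p$ are scanned.

If $p$ is not scanned, its equation becomes $a_h(p)=y$. If it is scanned, its equation becomes a pin on the copy of $w_h$ at time $|p-i|$. The other copies of $\mathbf w$ are left unpinned.

Pin also the first copy of $\mathbf x$, the last copy of $\mathbf x'$, and the counter and old cell values of every iteration. By Proposition 3.1, solvability under all these pins is expressed with $k$ universal quantifiers over iterations. ∎

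A *flat Γ-program* is a finite control graph whose only cycles are self-loops, at most one per location. Each self-loop is a plain Γ-loop. It chooses one scalar variable as its counter and carries the others.

Every other transition is a *finite update*. This is an existentially quantified conjunction of an arbitrary Presburger formula, reads $a_h(p)=y$, and one equation $a'_h=a_h$ or $a'_h=wr(a_h,p,y)$ for each array. Finite updates can express the violation of any universally quantified assertion. The program is *safe* if no execution leads from its initial location to its error location.

**Theorem 4.1.** *If Γ is tame, safety of flat Γ-programs is decidable.*

*Proof.* There are finitely many paths to the error location in which each self-loop is either skipped or accelerated. Fix one, and let $\mathbf a^0,\dots,\mathbf a^m$ be the successive versions of the arrays along it.

Name by variables all addresses used by its finite updates, and the first and last address scanned by each loop. Distinguish cases according to the order of these variables, equalities included. This cuts $\mathbb Z$ into finitely many points, the gaps between them, and two rays. The set of loops that scan a given point or gap is now fixed.

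Consider the constraints on the cells with address $j$. They involve only $j$, the values $\mathbf a^0(j),\dots,\mathbf a^m(j)$, and the carried variables of each scanning loop on the two sides of $j$. A decreasing loop enters from the right side. At a named point they also involve the variables of the finite updates.

Quantify the cell values existentially. On the rays, no condition remains. At a point, we get a Presburger formula. Throughout a gap, we get one relation of $\langle\Gamma\rangle$, linking $j$ with the carried values on its two sides. This is a plain Γ-loop without arrays, so its acceleration is Presburger by Theorem 3.1. An empty gap contributes equalities.

The feasibility of the path is therefore a computable Presburger sentence. ∎

## 5 Propagation systems

In an unrolling, a bound on one variable implies bounds on others, in both earlier and later iterations. We model this by walks on an interval.

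**Definition 5.1.** A *propagation system* is a finite directed multigraph on a set $Q$ of states. Each edge has a label $(\delta,f)$, where $\delta\in\{-1,0,1\}$ and $f$ is a staircase function. Each state has an *idle loop* labelled $(0,\mathrm{id})$.

A *configuration* is a triple $(q,t,v)\in Q\times\mathbb Z\times\mathbb Z$, consisting of a state, a *position* and a *value*. An edge from $q$ to $q'$ with label $(\delta,f)$ allows the steps

$$(q,t,v)\to(q',t+\delta,v')\qquad\text{for all integers }v'\le f(v).$$

We write $\gamma\Rightarrow_{[l,r]}\gamma'$ if some run, possibly empty, leads from $\gamma$ to $\gamma'$ with all its positions in $[l,r]$.

The system is *balanced* if the following holds at each of the two ends: whenever all functions along a cycle have a slope at that end, the product of these slopes is 1.

**Theorem 5.1.** *For a balanced propagation system, $\gamma\Rightarrow_{[l,r]}\gamma'$ is effectively Presburger in $l,r,\gamma,\gamma'$.*

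The proof is in Appendix A. Its plan is as follows. A run is cut at the configurations whose value is small. Between two cuts, after rescaling, the value behaves like a counter that is updated by constants and may lose part of its content. There can be unboundedly many cuts, but they are described by finitely many states and one position. Translation invariance then allows us to replace them by boundedly many jumps.

## 6 Accelerating Γ-loops

### 6.1 Tame languages

*Proof of Proposition 3.1.* All runs below are within $[0,n-1]$.

*The classes $\mathcal O_+$, $\mathcal O_-$ and $\mathcal O_\lambda$.* Take as states the signed variables $\pm z$, for $z$ in $\mathbf z$. Every conjunct of $\rho$ has the form $s'\ge f(s)$ with $s,s'$ signed variables. It gives an edge $s\to s'$ labelled $(0,f)$ and an edge $-s'\to-s$ labelled $(0,f^*)$. For each carried variable $x$ and each sign, add an edge $\pm x'\to\pm x$ labelled $(1,\mathrm{id})$ and the reverse edge labelled $(-1,\mathrm{id})$.

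This system is balanced. Edges that preserve the sign have no slope other than 1. Down-sets give the edges from positive to negative states, and up-sets give the edges from negative to positive states. In $\mathcal O_\lambda$, their slopes at $+\infty$ can only be $\lambda$ and $1/\lambda$ respectively, and their slopes at $-\infty$ can only be $1/\lambda$ and $\lambda$. A cycle uses the two kinds equally often. In $\mathcal O_+$ and $\mathcal O_-$, one of the two kinds has no slopes, so a cycle of edges with slopes never changes sign.

Read a configuration $\gamma=(s,t,v)$ as a propositional literal meaning $s^t\ge v$. Its negation is $\neg\gamma=(-s,t,1-v)$. Read steps as implications. By (1), they are closed under contraposition. The *sources* are all literals $(s,t,-B)$, together with $(z,t,d)$ and $(-z,t,-d)$ for each pin $z^t=d$.

A solution in $[-B,B]$ that respects the pins satisfies all steps and sources. Conversely, suppose a truth assignment satisfies them. Let $z^t$ be the largest $v$ for which $(z,t,v)$ is true. The sources and idle loops ensure that this value exists, lies in $[-B,B]$ and gives every literal its intended meaning. The other steps then enforce the constraints.

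A set of implications between literals, closed under contraposition, is unsatisfiable iff some literal and its negation lie on a common closed walk. This is the 2-SAT criterion [3], combined with propositional compactness. Encode each source $\gamma$ by an extra implication $\neg\gamma\to\gamma$. If the closed walk uses an extra implication, the part between two consecutive uses leads from a source to the negation of a source. Hence $\mathrm{Sol}(n,B,\Pi)$ fails iff

- $\gamma\Rightarrow\neg\gamma\Rightarrow\gamma$ for some $\gamma$; or
- $\gamma_1\Rightarrow\neg\gamma_2$ for some sources $\gamma_1,\gamma_2$.

Each failure involves at most two pins, which gives (i) with $k=2$. Theorem 5.1 gives (ii).

*The class $\mathcal D$.* Use only the positive states, and only the edges between them that come from staircases and carried variables. All slopes are 1, so the system is balanced. The sources are all $(z,t,-B)$, together with $(z,t,d)$ for each pin. Call a configuration *derivable* if it is reachable from a source.

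Every solution satisfies $z^t\ge v$ for each derivable $(z,t,v)$. So Sol fails in the following two cases:

- some derivable $(z,t,v)$ has $v>B$, or has $v>d$ for a pin $z^t=d$;
- for some down-set conjunct $D(z_1,\dots,z_m)$, there are derivable $(z_1,t,v_1),\dots,(z_m,t,v_m)$ with $(v_1,\dots,v_m)\notin D$.

If neither case occurs, each $z^t$ has a largest derivable value. These values lie in $[-B,B]$ and satisfy the pins and the down-sets. They satisfy the staircases and the equalities because derivability is closed under steps. So Sol holds.

Each failure involves at most $\max(2,m)$ pins, which gives (i). Again Theorem 5.1 gives (ii).

*The class $\mathcal U$.* Negating all variables exchanges up-sets with down-sets. By (1), it preserves unit staircases, up to the order of the arguments. So this case reduces to $\mathcal D$. ∎

*Proof of Theorem 3.1, (a)⇒(b).* Let $\tau$ be the loop (3), and put $\mathbf c_t=\mathbf u^t(\mathbf c)$. By (2), the cell $\kappa_h(\mathbf c_t)$ of $a_h$ is touched only in iteration $t$. That iteration therefore reads its initial value and writes its final value. So the local data of iteration $t$ are

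$$\mathbf d_t=\big(\mathbf c_t,\ \mathbf a(\kappa(\mathbf c_t)),\ \mathbf a'(\kappa(\mathbf c_t))\big).$$

As in [1], cell $j$ of $a_h$ is touched during the first $n$ iterations iff

$$T_h(n,j)\ :\equiv\ 0\le\iota_h(\mathbf c,j)<n\ \wedge\ j=\kappa_h(\mathbf c_{\iota_h(\mathbf c,j)}).$$

Let $\Pi(t_1,\dots,t_k)$ be the following set of pins. The first copy of $\mathbf x$ and the last copy of $\mathbf x'$ are pinned to the initial and final carried values. At each time $t\in\{t_1,\dots,t_k\}$, the remaining arguments of $R$ are pinned to $\mathbf e(\mathbf d_t)$. Then $\tau^+$ is equivalent to

$$\exists n>0\ \exists B\ge0\ \left(\begin{aligned}&\mathbf c'=\mathbf c_n\ \wedge\ \forall j\ \textstyle\bigwedge_h\big(T_h(n,j)\vee a'_h(j)=a_h(j)\big)\\&\wedge\ \forall t\in[0,n)\ \ \phi(\mathbf d_t)\\&\wedge\ \forall t_1,\dots,t_k\in[0,n)\ \ \mathrm{Sol}\big(n,B,\Pi(t_1,\dots,t_k)\big)\end{aligned}\right).\tag{4}$$

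Indeed, by Proposition 3.1(i), the last line says that the unrolling has a solution in $[-B,B]$ under the pins of all iterations together. Every solution is bounded by some $B$. By Proposition 3.1(ii), formula (4) is a computable $\Sigma^0_2$-formula. ∎

The implication (b)⇒(c) is immediate.

### 6.2 The remaining languages

There are two obstructions to definability: exponential growth and parity.

**Lemma 6.1.** *Let $f_1,f_2,\dots$ be staircase functions such that $y\ge f_n(x)$ is Presburger in $(n,x,y)$. Then the $f_n$ have only finitely many slopes in total.*

*Proof.* Write the relation as a Boolean combination of linear inequalities and congruences modulo some $M$. If $f_n(x)$ is finite, the relation is true at $y=f_n(x)$ and false at $y=f_n(x)-M$. So one of the inequalities $\alpha x+\beta y+\gamma n+\delta\ge0$ changes its truth value between these two points. Then $\beta\ne0$ and

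$$|\alpha x+\beta f_n(x)+\gamma n+\delta|\le|\beta|M.$$

Fix $n$ and let $x$ tend to an end at which $f_n$ has a slope. One inequality serves for infinitely many $x$, so the slope is one of the finitely many numbers $-\alpha/\beta$. ∎

**Lemma 6.2.** *Assume (c). Then every staircase in $\langle\Gamma\rangle$ is unit. If $\langle\Gamma\rangle$ contains a binary up-set with a ratio $\lambda$ and a binary down-set with a ratio $\mu$, then $\lambda=\mu$.*

*Proof.* Suppose $y\ge f(x)$ is in $\langle\Gamma\rangle$ and $f$ has slope $\sigma$ at some end. Consider the loop $i'=i+1\wedge x'\ge f(x)$. Its $n$-th power relates $x$ and $x'$ by a staircase $x'\ge f_n(x)$. Far enough towards that end, $f_n$ is the $n$-th iterate of $f$, so it has slope $\sigma^n$. Since $n=i'-i$, condition (c) makes this family Presburger. Lemma 6.1 gives $\sigma=1$.

For the second claim, exchange arguments if necessary. The down-set is then $-y\ge g(x)$, where $g$ has slope $\mu$ at $+\infty$. The up-set is $z\ge h(-y)$, where $h$ has slope $1/\lambda$ at $+\infty$. Conjoining them and quantifying $y$ gives a staircase in $\langle\Gamma\rangle$. For large $x$ it is $z\ge h(g(x))$, which has slope $\mu/\lambda$. ∎

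Let $C_{p,q}$ be $\{0,1\}^{p+q}$ without the tuple consisting of $p$ zeros followed by $q$ ones. This is the Boolean clause with $p$ positive and $q$ negative literals.

**Lemma 6.3.** *Assume (c). Then $\langle\Gamma\rangle$ contains neither $C_{1,2}$ nor $C_{2,1}$. It does not contain both $C_{3,0}$ and $C_{0,2}$, nor both $C_{0,3}$ and $C_{2,0}$.*

*Proof.* The relation $C_{1,2}$ is the Horn clause $x\wedge y\to z$. With it we can write the plain read-only loop

$$\begin{aligned}i'=i+1\ &\wedge\ (x_0\wedge b(i)\to x_0')\ \wedge\ (x_1\wedge b(i)\to x_1')\\&\wedge\ (x_0\wedge a(i)\to x_1')\ \wedge\ (x_1\wedge a(i)\to x_0').\end{aligned}$$

Let $a$ be the characteristic function of a finite $X\subseteq\mathbb N$, and let $b=1-a$. Start from $i=0$ and $(x_0,x_1)=(1,0)$. By induction, after $n$ iterations the variable indexed by the parity of $|X\cap[0,n)|$ must be 1, and the other variable can be 0.

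So $|X|$ is even iff $(1,0)$ is reachable with $i'$ above all elements of $X$. A first-order acceleration would contradict Proposition 2.1. For $C_{2,1}$, exchange the values 0 and 1.

Finally, $\exists w\,(C_{3,0}(x,y,w)\wedge C_{0,2}(w,z))$ defines $C_{2,1}$. Symmetrically, $C_{0,3}$ and $C_{2,0}$ define $C_{1,2}$. ∎

The next lemma transfers these Boolean restrictions to arbitrary relations. A *clause of type $(p,q)$* is a disjunction of $p$ literals of the form $x_i\ge c$ and $q$ literals of the form $x_i\le c$. A variable may occur in more than one literal.

**Lemma 6.4.** *Let $R\in\langle\Gamma\rangle$ and $\mathbf t\notin R$. There is a clause that is true on $R$ and false at $\mathbf t$, and whose type $(p,q)$ satisfies $C_{p,q}\in\langle\Gamma\rangle$.*

*Proof.* The clause $\bigvee_i(x_i\ge t_i+1\vee x_i\le t_i-1)$ is true on $R$ and false at $\mathbf t$. Among the clauses with these two properties, take one with the fewest literals. Strengthen its literals, one unit at a time, as long as the clause stays true on $R$. It stays false at $\mathbf t$.

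This process stops. By minimality, for each literal there is a tuple of $R$ that falsifies all the other literals. That tuple keeps falsifying them, so it limits how far this literal can be strengthened.

Let $\ell_1\vee\dots\vee\ell_{p+q}$ be the final clause. Since $\ell_j$ cannot be strengthened, some $\mathbf r^j\in R$ satisfies $\ell_j$ with equality and falsifies all the other literals.

For each $j$, introduce a variable $b_j$ with $0\le b_j\le1$, and add the difference bound

$$x_i\le c-1+b_j\quad\text{if }\ell_j\text{ is }x_i\ge c,\qquad\qquad x_i\ge c+b_j\quad\text{if }\ell_j\text{ is }x_i\le c.$$

Conjoin these constraints with $R(\mathbf x)$ and quantify $\mathbf x$. At the tuple excluded from $C_{p,q}$, the constraints make every literal false, so there is no solution. At a tuple that differs from it in coordinate $j$, the tuple $\mathbf r^j$ is a solution. So the formula defines $C_{p,q}$. ∎

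*Proof of Theorem 3.1, (c)⇒(a).* Let $R\in\Gamma$. For coordinates $i,j$, possibly equal, define the staircase

$$S_{ij}(x,y)\ :\equiv\ \exists\mathbf r\ (R(\mathbf r)\wedge x\le r_i\wedge r_j\le y).$$

Let $U$ and $D$ be the upward and downward closures of $R$. Let $U_{ij}$ and $D_{ij}$ be the upward and downward closures of $\{(r_i,r_j):\mathbf r\in R\}$. All these relations lie in $\langle\Gamma\rangle$. By Lemma 6.2, the $S_{ij}$ are unit.

The formula $R(\mathbf x)$ implies $U(\mathbf x)$ and $D(\mathbf x)$, and it implies each binary relation above at $(x_i,x_j)$. In turn, the definitions show that a clause true on $R$ follows:

- from $U$, if its type is $(p,0)$;
- from $D$, if its type is $(0,q)$;
- from some $S_{ij}(x_i,x_j)$, if $p\le1$ and $q\le1$;
- from some $U_{ij}(x_i,x_j)$ or $D_{ij}(x_i,x_j)$, if its type is $(2,0)$ or $(0,2)$.

Let $T=\{(p,q):C_{p,q}\in\langle\Gamma\rangle\}$. Substituting constants shows that $T$ is downward closed. By Lemma 6.3, the only possible member of $T$ with $p,q\ge1$ is $(1,1)$. There are three cases.

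*Case 1: $(3,0)\in T$.* Then $(0,2)\notin T$. By Lemma 6.4, every $R\in\Gamma$ satisfies

$$R(\mathbf x)\iff U(\mathbf x)\wedge\textstyle\bigwedge_{i,j}S_{ij}(x_i,x_j).\tag{5}$$

Hence $\Gamma\subseteq\mathcal U$.

*Case 2: $(0,3)\in T$.* Symmetrically, every $R\in\Gamma$ satisfies

$$R(\mathbf x)\iff D(\mathbf x)\wedge\textstyle\bigwedge_{i,j}S_{ij}(x_i,x_j),\tag{6}$$

and $\Gamma\subseteq\mathcal D$.

*Case 3: $p+q\le2$ throughout $T$.* By Lemma 6.4, every $R\in\Gamma$ satisfies

$$R(\mathbf x)\iff\textstyle\bigwedge_{i,j}(S_{ij}\wedge U_{ij}\wedge D_{ij})(x_i,x_j).\tag{7}$$

Consider the sets $U_{ij}$ and $D_{ij}$ of all $R\in\Gamma$ together. If no $D_{ij}$ has a ratio, then $\Gamma\subseteq\mathcal O_+$. If no $U_{ij}$ has a ratio, then $\Gamma\subseteq\mathcal O_-$. Otherwise, by Lemma 6.2, all their ratios equal one number $\lambda$, and $\Gamma\subseteq\mathcal O_\lambda$. ∎

*Proof of the remaining claims of Theorem 3.1.* For finite Γ, compute the relations above, with their slopes and ratios. Test whether all $S_{ij}$ are unit and whether one of (5), (6), (7) holds for all $R\in\Gamma$. For (7), test also whether the ratios meet one of the three conditions of Case 3. These tests are effective in Presburger arithmetic.

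The preceding proof shows that the tests succeed under (c). When they succeed, they express each $R\in\Gamma$ by generators of one class. This decides tameness, and it supplies the conjunction $\rho$ needed to compute (4).

Next we show that the union of two different classes is never tame. The class $\mathcal U$ contains $C_{3,0}$, and every other class contains $C_{0,2}$, so Lemma 6.3 applies. The argument for $\mathcal D$ is symmetric.

The up-set $x\ge0\wedge\lambda x+y\ge0$ and the down-set $y\le0\wedge\lambda x+y\le0$ both have the single ratio $\lambda$. So the union of any two of the remaining classes contains an up-set and a down-set with different ratios, and Lemma 6.2 applies. In particular, no class contains another.

The octagonal constraints define $C_{2,0}$, $C_{0,2}$, and an up-set and a down-set of ratio 1. The same arguments therefore show that no class other than $\mathcal O_1$ contains them all. ∎

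**Example 6.1.** The relation $x+y+z\ge1$ is an up-set, so it is tame on its own. On $\{0,1\}$ it is $C_{3,0}$, so it cannot be added to the octagons. Neither can $x+2y\ge0$, because of its ratios. The relations $z\le x+y$ and $z\le\max(x,y)$ are not tame even on their own, since both restrict to $C_{2,1}$. ∎

## 7 Accelerating ground assignments

By Example 6.1, the maximum cannot be used freely in constraints. It can be used in deterministic updates, as in Figure 1(b). We now determine which operations may accompany it.

Let $F$ be a set of total Presburger functions of positive arity. An *$F$-term* is built from variables and integer constants by means of $F$, $\max$ and addition of constants. An *$F$-assignment* is a transition

$$\phi(\mathbf x,\mathbf d)\ \wedge\ \mathbf c'=\mathbf u(\mathbf c)\ \wedge\ \mathbf x'=\mathbf g(\mathbf x,\mathbf e(\mathbf d))\ \wedge\ \mathbf a'=wr(\mathbf a,\kappa(\mathbf c),\mathbf w(\mathbf x,\mathbf d)).$$

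Here $\mathbf d=(\mathbf c,\mathbf a(\kappa(\mathbf c)))$, the maps $\mathbf u$ and $\kappa$ are as in Definition 3.1, and $\mathbf g$ is a tuple of $F$-terms. The guard $\phi$ and the functions $\mathbf e$ and $\mathbf w$ are arbitrary Presburger ones.

**Theorem 7.1.** *All $F$-assignments have first-order definable accelerations iff every $f\in F$ has the form*

$$f(x_1,\dots,x_m)=\max\big(f_1(x_1),\dots,f_m(x_m)\big),$$

*where the $f_i:\mathbb Z\to\mathbb Z\cup\{-\infty\}$ are unit staircase functions.*

*Proof.* Suppose every $f\in F$ has this form. So do $\max$ and addition of a constant. Build a propagation system whose states are the subterms of $\mathbf g$ and the variables $\mathbf x$. Draw an edge labelled $(0,f_i)$ from the $i$-th argument of each subterm $f(\dots)$ to that subterm. Draw an edge labelled $(1,\mathrm{id})$ from $g_j$ to $x_j$. All slopes are 1, so the system is balanced.

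The sources are the carried variables at position 0, with their initial values, and the constants and inputs at every position $t\ge0$, with their values in iteration $t$. The inputs $\mathbf e(\mathbf c_t,\mathbf a(\kappa(\mathbf c_t)))$ are terms in $t$ and the initial state.

By induction on $t$ and on subterms, the value of a subterm $q$ in iteration $t$ is the largest $v$ such that $(q,t,v)$ is reachable from a source within $[0,t]$. By Theorem 5.1, the carried values at time $t$ are therefore first-order definable from $t$ and the initial state. It remains to require the guard at all $t<n$, and to describe $\mathbf a'$ through $T_h$ and $\iota_h$ as in (4).

Conversely, suppose all $F$-assignments have definable accelerations. Then no $F$-term computes conjunction on $\{0,1\}$. Otherwise, with $\max$ as disjunction, the updates

$$x_0'=(x_0\wedge b(i))\vee(x_1\wedge a(i)),\qquad x_1'=(x_0\wedge a(i))\vee(x_1\wedge b(i))$$

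would define parity as in Lemma 6.3.

Let $f\in F$, and let $\mathbf 1_i$ be the $i$-th unit vector. If $f(\mathbf p+\mathbf 1_i)<f(\mathbf p)$, then $\max(f(\mathbf p+b\mathbf 1_i)-f(\mathbf p)+1,\,0)$ computes the negation of $b$. Conjunction follows by De Morgan's law. So $f$ is nondecreasing.

Next, $f$ commutes with componentwise maximum. Suppose instead that $f(\max(\mathbf p,\mathbf q))>c$, where $c=\max(f(\mathbf p),f(\mathbf q))$. Take a minimal $\mathbf r$ between $\min(\mathbf p,\mathbf q)$ and $\max(\mathbf p,\mathbf q)$ with $f(\mathbf r)>c$. Then $r_i>p_i$ and $r_j>q_j$ for some $i$ and $j$, and necessarily $i\ne j$. By minimality, $f(\mathbf r-\mathbf 1_i)\le c$ and $f(\mathbf r-\mathbf 1_j)\le c$. So

$$\max\big(f(\mathbf r+(b-1)\mathbf 1_i+(b'-1)\mathbf 1_j)-f(\mathbf r)+1,\ 0\big)$$

computes $b\wedge b'$, a contradiction.

It follows that $f(\mathbf x)=\max_i f(y,\dots,y,x_i,y,\dots,y)$ whenever $y\le\min_i x_i$. Letting $y\to-\infty$ gives the required form, with $f_i(x)=\inf_y f(y,\dots,y,x,y,\dots,y)$.

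It remains to check the slopes. Suppose that $f_1$, say, has slope $\sigma$ at some end. Let $G(n,x,y)$ be the value of $x$ after $n$ iterations of

$$i'=i+1\ \wedge\ y'=y\ \wedge\ x'=f(x,y,\dots,y).$$

By assumption $G$ is Presburger, and hence so is the family $x\mapsto\inf_yG(n,x,y)$. Whenever $f_1(x)$ is finite, $f(x,y,\dots,y)=f_1(x)$ for all sufficiently small $y$. So far enough towards that end, the $n$-th member of the family is the $n$-th iterate of $f_1$, which has slope $\sigma^n$. Lemma 6.1 gives $\sigma=1$. ∎

## 8 Conclusion and Future Work

We determined all Presburger constraint languages above difference bounds whose scanning loops always have first-order accelerations. Within these languages, a $\Sigma^0_2$-formula can be computed, because executability can be tested on boundedly many cells at a time. Outside them, some loop expresses either parity or exponential growth.

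We have neither implemented the construction nor bounded the size of its output. Octagons without arrays can be accelerated in polynomial time [16], and it would be useful to know which other tame languages share this property. Our parity obstruction uses arrays, so Theorem 3.1 does not classify languages for purely integer loops. Nor does it cover languages that lack difference bounds, on which Lemma 6.4 depends.

## A Proof of Theorem 5.1

We first consider any system with finitely many states, configurations $(q,t,v)$, and a Presburger step relation that is invariant under translation of $t$. A run is always taken together with an interval $[l,r]$ containing its positions.

A family of runs is *covered* if we can compute a Presburger formula $E(l,r,\gamma,\gamma')$ with two properties:

- $E$ holds for the interval and the end configurations of each run in the family;
- $E$ is *sound*, that is, it implies $\gamma\Rightarrow_{[l,r]}\gamma'$.

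Empty runs and single steps are covered. Covered families are closed under finite unions and under concatenations of a bounded number of runs. Covering all runs amounts to defining $\Rightarrow$.

We use the following decomposition twice. A walk in a graph with $N$ vertices is a concatenation of at most $N$ closed walks and $N$ edges. To see this, go to the last occurrence of the current vertex, take one edge, and repeat.

**Lemma A.1.** *Let $\mathcal F$ be a covered family, and let $C$ be a finite set of pairs (state, value). Consider all concatenations of members of $\mathcal F$, on a common interval, in which the state and value at every junction form a pair in $C$. This family is covered.*

*Proof.* Let $E$ cover $\mathcal F$. The first and last pieces are handled by concatenation. So it suffices to cover chains of $E$-related configurations whose pairs all lie in $C$. Write these configurations as $(c,t)$ with $c\in C$. We may assume that none is repeated.

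Form a graph on $C$ with an arc from $c$ to $c'$ labelled $\delta$ whenever $E(l,r,(c,t),(c',t+\delta))$ holds for some $l,r,t$. The labels from $c$ to $c'$ form a Presburger set. Let $S_c\subseteq\mathbb Z$ be the monoid of label sums of closed walks at $c$. Presburger subsets of $\mathbb Z$ are effectively closed under union, sum and generated submonoid (cf. [9]). So Kleene's algorithm computes $S_c$.

The monoids $S_c\cap\mathbb N$ and $S_c\cap-\mathbb N$ are generated by their irreducible elements. These form finite Presburger sets, which we can list. For each such generator $g$, soundness and translation invariance give a run from $(c,0)$ to $(c,g)$. We can find one by search. Choose $K$ so that all these runs, for all $c$, have their positions in $[-K,K]$.

Let $J$ relate $(c,t)$ to $(c,t')$ when $t,t'\in[l+K,r-K]$ and $t'-t\in S_c$. This relation is sound. Indeed, $t'-t$ is a sum of generators of one sign, so all the corresponding runs start at positions between $t$ and $t'$.

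A chain without repetitions has at most $2K|C|$ configurations with positions outside $[l+K,r-K]$. By the decomposition above, each stretch inside that interval consists of at most $|C|$ steps of $J$ and $|C|$ steps of $E$. A bounded composition of $E$ and $J$ therefore covers all chains. ∎

An *energy system* is a finite multigraph with edge labels $(\delta,w)\in\{-1,0,1\}\times\mathbb Z$, and with an idle loop $(0,0)$ at each state. Its configurations are triples $(q,t,y)$ with *energy* $y\in\mathbb N$. An edge allows the steps $(q,t,y)\to(q',t+\delta,y')$ with $0\le y'\le y+w$. The sums of the labels along a walk are its *displacement* and its *weight*.

**Lemma A.2.** *In an energy system, $\Rightarrow_{[l,r]}$ is effectively Presburger.*

*Proof.* Let $N=|Q|$. Call a pair $(q,t)$ a *place*. Let $W$ be reachability between places within $[l,r]$, ignoring the energy. It is Presburger: apply Lemma A.1 to single steps, with the value fixed at 0.

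Suppose a place can be reached with arbitrarily large energy. Then every place that is $W$-reachable from it can be reached with any prescribed energy. We call this the *pumping principle*.

Call a state *pumping* if it lies on a closed walk of displacement 0 and positive weight. This is decidable by Parikh's theorem [19]. Fix such a walk for each pumping state.

*Step 1: simplifying closed walks.* We claim that there is a computable $L$ with the following property. Every closed walk $\pi$ that avoids pumping states can be replaced by a closed walk $\alpha\theta^m\beta$ at the same state, such that:

- the displacement is the same;
- the weight is at least as large;
- $|\alpha|+|\theta|+|\beta|\le L$.

Mark the first occurrence of each state in $\pi$, and its end. Erase cycles between consecutive marks. This leaves a closed walk $\pi_0$ of length at most $N^2$, and a multiset of simple cycles. The walk $\pi_0$ visits all states of $\pi$, so any number of copies of these cycles can be inserted into it.

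Cycles of displacement 0 have weight at most 0, and we delete them.

Suppose two cycles have displacements $\delta_1>0>\delta_2$ and weights $w_1,w_2$. A *bundle* consists of $|\delta_2|$ copies of the first and $\delta_1$ copies of the second. It has displacement 0. Its weight is at most 0, for the following reason. Repeat $\pi_0$ exactly $\delta_1|\delta_2|$ times, and insert copies of one of the two cycles to cancel the displacement. If bundles had positive weight, inserting enough of them would show that the states of $\pi$ are pumping.

Fix a total order on the cycles that refines the comparison of weight per absolute displacement. While two different cycles each occur at least $N$ times, proceed as follows.

- If their displacements have opposite signs, delete a bundle.
- Otherwise, let $\delta_1$ be the displacement of the lower cycle and $\delta_2$ that of the higher one. Replace $|\delta_2|$ copies of the lower cycle by $|\delta_1|$ copies of the higher one.

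Both operations preserve the displacement and do not decrease the weight. The first decreases the sum of the absolute displacements. The second preserves that sum and moves part of it upwards in the order. So the process stops. At the end, at most one cycle occurs $N$ times or more, which proves the claim.

Enlarge $L$ so that it also bounds the lengths of the fixed pumping walks. Put $K=L\cdot\max(1,\max|w|)$, where $w$ ranges over the edge weights. Call a position *inner* if it lies in $[l+K,r-K]$. Call a configuration *deep* if its position is inner and its energy is at least $K$.

*Step 2: runs of deep configurations are covered.* Let $E_1$ relate deep configurations $(q,t,y)$ and $(q,t',y')$ if some closed walk $\alpha\theta^m\beta$ at $q$, with $|\alpha|+|\theta|+|\beta|\le L$, has displacement $t'-t$ and weight at least $y'-y$. There are finitely many triples $\alpha,\theta,\beta$, so $E_1$ is Presburger.

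To see that $E_1$ is sound, follow the walk without losing energy. Position and energy change linearly from one copy of $\theta$ to the next. So the position stays within distance $K$ of the segment between $t$ and $t'$, and the energy stays at least $\min(y,y')-K\ge0$. A final idle step lowers the energy to $y'$.

Let $E_2$ relate a deep configuration with a pumping state to every configuration at a $W$-reachable place. It is sound by the pumping principle.

Now cut a run of deep configurations at its first pumping state, if it has one. The part after the cut satisfies $E_2$. The part before it consists of boundedly many edges and closed walks that avoid pumping states. By Step 1, each of these closed walks satisfies $E_1$.

*Step 3: runs with inner positions are covered.* Cut such a run at the configurations of energy less than $K$. Apart from its first and last steps, each piece consists of deep configurations. Apply Step 2 and Lemma A.1, with $C=Q\times[0,K)$.

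*Step 4: all runs are covered.* A run that visits no place more than twice has at most $4KN$ configurations whose position is not inner. By Step 3, such runs are covered by a formula $P$.

Suppose $\gamma\Rightarrow(q',t',y')$. Then some run without energy loss leads from $\gamma$ to the place $(q',t')$, with final energy at least $y'$. Take a shortest one. If it repeats no place, it is covered by $P$, followed by an idle step.

Otherwise, consider the first repetition of a place $(p,s)$, with energies $y_1$ and then $y_2$. We have $y_2>y_1$, since otherwise deleting the cycle would give a shorter run. Hence

$$\exists p,s,y_1,y_2\ \Big(y_1<y_2\ \wedge\ P\big(\gamma,(p,s,y_1)\big)\ \wedge\ P\big((p,s,y_1),(p,s,y_2)\big)\ \wedge\ W\big((p,s),(q',t')\big)\Big).$$

This formula is sound. Adding a positive constant to all energies preserves runs, so the cycle can be repeated, and the pumping principle applies. ∎

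*Proof of Theorem 5.1.* Choose $H\ge0$ so that every edge function $f$ satisfies the following:

- its eventual behaviour at the two ends holds on $[H,\infty)$ and on $(-\infty,-H]$;
- its finite eventual constants lie in $[-H,H]$;
- $f(H)\ge-H$, unless $f$ is identically $-\infty$.

Call a value *high* if it exceeds $H$, *low* if it is below $-H$, and *middle* otherwise. We modify a given run as follows, without changing its ends or its interval.

- If a step goes from high to low, first lower the value to $H$ by an idle step. The step remains possible because $f(H)\ge-H$.
- If a step goes from high to high and $f$ has no slope at $+\infty$, then $f(H)=+\infty$. Again, first lower the value to $H$.
- If a step goes from low to low and $f$ has no slope at $-\infty$, then its eventual constant is at least $-H$. Step to the value $-H$, and then take an idle step.

After these changes, a stretch without middle values consists of a low run followed by a high run, either of which may be absent. The low run uses only edges with a slope at $-\infty$. The high run uses only edges with a slope at $+\infty$. By Lemma A.1 with $C=Q\times[-H,H]$, it suffices to cover these two kinds of runs.

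*High runs.* In the graph of edges with a slope at $+\infty$, a run changes its strongly connected component fewer than $|Q|$ times. So we may work in one component.

Since the system is balanced, there are positive rationals $M_q$ such that every edge $q\to q'$ of the component has slope $M_{q'}/M_q$. Scale them to be integer multiples of all periods. Then $f(v+M_q)=f(v)+M_{q'}$ for high $v$.

Write a high value at $q$ as $v=H+1+M_qy+j$, with $y\in\mathbb N$ and $0\le j<M_q$. For a step between high values,

$$v'\le f(v)\iff y'\le y+\left\lfloor\frac{f(H+1+j)-H-1-j'}{M_{q'}}\right\rfloor.$$

These are the steps of an energy system with states $(q,j)$. Lemma A.2 applies.

*Low runs.* Choose a component and numbers $M_q$ in the same way, using the slopes at $-\infty$. Write a low value at $q$ as $v=-H-1-M_qy-j$. For a step between low values,

$$v'\le f(v)\iff y\le y'+\left\lfloor\frac{f(-H-1-j)+H+1+j'}{M_{q'}}\right\rfloor.$$

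So the reversed runs are the runs of an energy system, and Lemma A.2 applies again. ∎
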